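\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{\Alph{applemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\grnd}{\mathit{grnd}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\AF}{\mathit{AF}}
\newcommand{\PF}{\mathit{PF}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\PT}{\mathit{PT}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Inst}{\mathit{Inst}}
\newcommand{\Need}{\mathit{Need}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Items}{\mathit{Items}}
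\newcommand{\Heads}{\mathit{Heads}}
\newcommand{\Facts}{\mathit{Facts}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\Hom}{\mathit{hom}}
\newcommand{\alg}{\textsc{CoverInst}}

\title{Incremental maintenance of overgrounded logic programs\\ against the best split of the shots into $c$ groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stream reasoners and game agents evaluate one answer set program over a long sequence of inputs, called shots. Overgrounding serves all shots with a single, monotonically growing ground program, which Ianni, Pacenza and Zangari reduce by tailored simplifications. Their correctness theorem covers only the current shot and bounds neither size nor time.

We strengthen this theorem for safe, function-free disjunctive programs. For each fixed $c\ge1$ we maintain a growing ground program that is correct for all past shots. It is contained in every program obtainable, with hindsight, by splitting the shots into $c$ groups, overgrounding each group with well-founded simplifications, and merging the results. Finding the best split is NP-hard for $c=2$. Nevertheless, all our updates together take time polynomial in the cost of instantiating the groups of any split by nested-loop joins. Already for $c=2$, the saving over instantiating all accumulated facts can be exponential.

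With $n$ distinct input facts there are at most $\sum_{j\le c}\binom nj$ updates, and this number is exactly optimal in the worst case among methods with the same containment guarantee. If the $n$ possible facts are known in advance and a fraction $\varepsilon$ of extra rules is tolerated, an exponential-time method needs only $O(cn/\varepsilon)$ updates, up to a factor logarithmic in the size of the ground program.
\end{abstract}

\section{Introduction}\label{sec:intro}

In stream reasoning, robotics and videogames, one logic program is evaluated again and again while its input changes. Answer Set Programming (ASP) is a convenient language for these tasks, provided that the work spent on one input can be reused for the next.

An ASP system first \emph{grounds} a program $P$ over a set of facts $F$. It then \emph{solves} the resulting propositional program to obtain the answer sets $\AS(P\cup F)$. In the repeated setting the inputs form a sequence $F_1,F_2,\dots$ of \emph{shots}. The clingo system lets the programmer say what is to be grounded at each shot~\cite{GKKS}. \emph{Overgrounding}~\cite{CIPPZ19} needs no such directives: it keeps the instantiation of $P$ over the accumulated facts $F_1\cup\dots\cup F_i$ and extends it whenever a new fact appears.

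Ianni, Pacenza and Zangari~\cite{IPZ} added simplifications that can be undone later. Their main theorem (Theorem~5.1 there) states that their algorithm \textsc{IncrInst} produces ground programs $G_1,G_2,\dots$, which grow monotonically, such that
\begin{equation}\label{eq:spec}
\AS(G_i\cup F_i)=\AS(P\cup F_i).
\end{equation}
The same algorithm underlies the later system Incremental-DLV2~\cite{DLV2}.

This guarantee has two limitations. First, $G_i$ may be wrong for earlier shots. Second, nothing is said about the size of $G_i$ or the time spent on it. Both can be far larger than necessary, because accumulation forgets which facts held together. If a robot is at one position per shot, then a rule that mentions its position twice is still instantiated for all pairs of visited positions.

Grounding each shot from scratch avoids this waste, but gives up reuse. A natural compromise is to split the shots into a few groups of similar inputs and to accumulate facts only within each group. However, the best split is NP-hard to find, it changes as shots arrive, and a monotonically growing program cannot take back the rules generated for a bad split. We show that no split has to be chosen. Our contributions, all for safe, function-free disjunctive programs, are as follows.

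$(i)$:~We define \emph{founded embeddings}. These are simplified ground programs that are correct for a whole interval of inputs, and they allow the simplifications of~\cite{IPZ} as well as well-founded ones. A \emph{$c$-fold embedding} is a founded embedding for $c$ intervals that together contain the shots. It models the outcome of a split into $c$ groups.

$(ii)$:~For each $c\geq1$ we give an incremental algorithm whose program $G_i$ is correct for every past shot and is contained in \emph{every} $c$-fold embedding (Theorem~\ref{th:main}). It is also correct for each input of which any $c$ literals have held together in some shot. With $n$ distinct input facts, at most $\sum_{j\le c}\binom nj$ shots cause an update, and the others need only table look-ups. For fixed $c$, the total update time is polynomial in the nested-loop instantiation cost of the best split.

$(iii)$:~We show that each value of $c$ can improve on the previous one by an arbitrarily large factor. Under the containment guarantee, neither the worst-case number of updates nor the family of inputs served for all programs can be improved (Theorem~\ref{th:opt}). If containment is only approximate and the possible facts are known, a near-linear number of updates suffices, by an exponential-time method (Theorem~\ref{th:approx}). Assuming local pseudorandom generators, polynomial-time methods cannot match this for all $c$ (Proposition~\ref{pr:prg}).

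Like earlier overgrounding, the algorithm needs no annotations from the programmer. Our results are theoretical, and we report no implementation. After an overview and preliminaries, we introduce founded embeddings and then the algorithm. We next evaluate its guarantees, discuss related work and conclude. The longer proofs are in the appendix.

\section{Overgrounding with several groups: an overview}\label{sec:overview}

Consider the program $P_0$ with the rules
\[
on(X)\leftarrow at(X),\ \naf b(X).\qquad\qquad s(X,Y)\mid t(X,Y)\leftarrow on(X),\ on(Y).
\]
and the shots $F_1=\{at(1),b(1)\}$, $F_2=\{at(1),b(3)\}$ and $F_3=\{at(2)\}$. Instantiation over the accumulated facts yields six rules:
\begin{gather*}
r_1:\ on(1)\leftarrow at(1),\ \naf b(1).\qquad\qquad r_2:\ on(2)\leftarrow at(2),\ \naf b(2).\\
r_{xy}:\ s(x,y)\mid t(x,y)\leftarrow on(x),\ on(y).\qquad (x,y\in\{1,2\})
\end{gather*}
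No shot needs $r_{12}$ or $r_{21}$. With hindsight, we would put $F_1$ and $F_2$ in one group and $F_3$ in another. The first group needs $r_1$ and $r_{11}$, and the second needs $r_2$ and $r_{22}$. When merging the two results, we drop a literal only if it is certainly true in both groups. This is the case for $\naf b(2)$, so $r_2$ shortens to $r_2': on(2)\leftarrow at(2)$. We obtain
\[
E_0=\{r_1,\ r_2',\ r_{11},\ r_{22}\}.
\]
With $c=2$, our algorithm returns $E_0$ after the third shot, without ever forming the groups.

Now let $F_4=\{at(1)\}$. This input is new, but any two literals that are true in it were true together in an earlier shot. For instance, $at(1)$ and $\naf b(1)$ both hold in $F_2$. The algorithm recognizes this from a table of pairs and reuses $E_0$ as it is. The input $\{at(1),at(2)\}$ contains an unseen pair, and would instead cause an update.

The difficulty is to carry such information about tuples of input literals through recursion and negation, without losing anything that some split into $c$ groups would detect. Section~\ref{sec:alg} does this one coordinate at a time.

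\section{Preliminaries}\label{sec:prelim}

A rule $r$ has the form
\[
\alpha_1\mid\dots\mid\alpha_k\leftarrow\beta_1,\dots,\beta_l,\ \naf\beta_{l+1},\dots,\naf\beta_m\qquad(k\ge0,\ m\ge l\ge0),
\]
where the $\alpha_j$ and $\beta_j$ are function-free atoms. We put $H(r)=\{\alpha_1,\dots,\alpha_k\}$, $B^+(r)=\{\beta_1,\dots,\beta_l\}$ and $B^-(r)=\{\beta_{l+1},\dots,\beta_m\}$, and we write $B(r)$ for the set of body literals. A \emph{fact} has one head atom and an empty body. For a ground program $G$, the sets of its head atoms and of its facts are $\Heads(G)$ and $\Facts(G)$, and $|G|$ is its number of rules.

Throughout, $P$ is a finite nonempty program of length $\|P\|$. It is \emph{safe}, that is, each variable of a rule occurs in its positive body. Constants come from a finite set, $\HB$ is the finite set of all ground atoms, and $\grnd(P)$ is the set of ground instances of rules of $P$. Inputs are arbitrary subsets of $\HB$. The literal $a$ is \emph{true in} an input $F$ if $a\in F$, and $\naf a$ is true in $F$ otherwise. We write $\AF_i=F_1\cup\dots\cup F_i$ for the accumulated facts and $\PF_i=F_1\cap\dots\cap F_i$ for the persistent ones.

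The reduct $G^A$ of a ground program $G$ consists of the rules $H(r)\leftarrow B^+(r)$ with $r\in G$ and $B^-(r)\cap A=\emptyset$. A set of atoms $A$ is an \emph{answer set} of $G$ if it is a minimal model of $G^A$~\cite{GL}. For ground $R$, the set of answer sets of $\grnd(P)\cup R$ is denoted by $\AS(P\cup R)$.

For $U\subseteq\HB$, let $\Cl(U)$ be the least superset of $U$ that contains $H(r)$ whenever it contains $B^+(r)$, for $r\in\grnd(P)$. Let
\[
\Inst(U)=\{r\in\grnd(P)\mid B^+(r)\subseteq\Cl(U)\}.
\]
The overgrounded program of~\cite{CIPPZ19} is $\Inst(\AF_i)$.

We adopt the simplified rules of~\cite{IPZ}. A \emph{simplified rule} $s$ is a rule $\Hom(s)\in\grnd(P)$ from which some body literals, possibly none, have been removed. We call $s$ a \emph{version} of $\Hom(s)$. Our sets of simplified rules contain at most one version of each rule. We write $G\sqsubseteq E$, and say that $G$ is contained in $E$, if for each $s\in G$ there is $s'\in E$ with $\Hom(s')=\Hom(s)$ and $B(s)\subseteq B(s')$.

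\section{Founded embeddings}\label{sec:emb}

For $L\subseteq U\subseteq\HB$, the \emph{interval} $[L,U]$ is the family of inputs $F$ with $L\subseteq F\subseteq U$. We find the certainly true and the possibly true atoms of an interval by a variant of the alternating fixpoint of Van Gelder~\cite{VG}. For later use, we define it for any $Q\subseteq\grnd(P)$ and any $L,U\subseteq\HB$, even if $L\not\subseteq U$.

\begin{definition}[Needed items]\label{def:need}
Let $\PT_0=\HB$. For $k\ge0$:
\begin{itemize}
\item $\CT_k$ is the least superset of $L$ that contains $H(r)$ for each $r\in Q$ with $|H(r)|=1$, $B^+(r)\subseteq\CT_k$ and $B^-(r)\cap\PT_k=\emptyset$;
\item $\PT_{k+1}$ is the least superset of $U$ that contains $H(r)$ for each $r\in Q$ with $B^+(r)\subseteq\PT_{k+1}$ and $B^-(r)\cap\CT_k=\emptyset$.
\end{itemize}
Both steps are antitone, so the sets $\CT_k$ increase to a limit $\CT$ and the sets $\PT_k$ decrease to a limit $\PT$. The \emph{certain} literals are the atoms in $\CT$ and the literals $\naf a$ with $a\notin\PT$. A rule $r\in Q$ is \emph{live} if $B^+(r)\subseteq\PT$ and $B^-(r)\cap\CT=\emptyset$.

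Let $\Items(Q)$ be the disjoint union of $Q$ and the set of body literals of $Q$. Its subset $\Need_Q(L,U)$ consists of the live rules and of the literals that are not certain.
\end{definition}

When $Q$ is not mentioned, it is $\grnd(P)$. In this sense we speak of the literals that are certain for an interval $I$ and of the set $\Live(I)$ of rules that are live for $I$.

\begin{definition}[Founded embedding]
A set $E$ of simplified rules is a \emph{founded embedding} for an interval $I$ if $E$ contains a version of each rule in $\Live(I)$, and each literal removed from a rule of $E$ is certain for $I$.
\end{definition}

The least founded embedding under $\sqsubseteq$ consists of the live rules with all certain literals removed. Unlike in the tailored embeddings of~\cite{IPZ}, a removal is justified by a fixpoint of $P$ and not by the facts of $E$ itself. This prevents circular justifications, such as shortening $a\leftarrow a$ to the fact $a$. We therefore prove equivalence directly, and we use no result of~\cite{IPZ}.

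\begin{example}\label{ex:emb}
For $P_0$ and $I_1=[\{at(1)\},\{at(1),b(1),b(3)\}]$ we have $\CT=\{at(1)\}$ and $\Live(I_1)=\{r_1,r_{11}\}$. For $I_2=[F_3,F_3]$ we have $\CT=\{at(2),on(2)\}$ and $\Live(I_2)=\{r_2,r_{22}\}$. The literal $\naf b(2)$ is certain for both intervals, so $E_0$ is a founded embedding for both.
\end{example}

Founded embeddings are closed under the three simplification types of~\cite{IPZ} (Proposition~\ref{pr:types}). They preserve answer sets for all inputs of the interval, and even when further rules are added (Theorem~\ref{th:equiv}).

\begin{proposition}\label{pr:types}
$\Inst(U)$ is a founded embedding for $[L,U]$. A founded embedding $E$ for $[L,U]$ remains one after any of the following operations on a rule $s\in E$:
\begin{enumerate}
\item deleting $s$, if $B^-(\Hom(s))$ meets $\Facts(E)\cup L$;
\item deleting $s$, if $B^+(\Hom(s))\not\subseteq\Heads(E)\cup U$;
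\item removing from $B^+(s)$ an atom of $\Facts(E)\cup L$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from $\PT\subseteq\Cl(U)$. A fact of $E$ comes from a rule with one head atom whose body literals are all certain. Hence $\Facts(E)\cup L\subseteq\CT$. Each atom of $\PT\setminus U$ is in the head of a live rule, so $\PT\subseteq\Heads(E)\cup U$. Thus the deleted rules are not live and the removed atoms are certain.
\end{proof}

\begin{theorem}[Equivalence]\label{th:equiv}
Let $E$ be a founded embedding for $[L,U]$, and let $R$ be a ground program over $\HB$ with $L\subseteq\Facts(R)$ and $\Heads(R)\subseteq U$. Then $\AS(E\cup R)=\AS(P\cup R)$. In particular, this holds for every set of facts $R\in[L,U]$.
\end{theorem}

We can now define the programs with which our algorithm competes.

\begin{definition}[$c$-fold embedding]
A \emph{$c$-cover} of $F_1,\dots,F_i$ is a list of $c$ intervals, not necessarily distinct, such that each shot belongs to one of them. A \emph{$c$-fold embedding} for these shots is a set of simplified rules that is a founded embedding for all intervals of some $c$-cover. The least number of rules in a $c$-fold embedding is denoted by $\opt_c(i)$.
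\end{definition}

A split of the shots into $c$ groups gives a $c$-cover, in which each group contributes the interval between its persistent and its accumulated facts. The least embedding for a given cover is the merge described in Section~\ref{sec:overview}. It keeps the rules that are live for some interval, and removes the literals that are certain for all of them. By Proposition~\ref{pr:types}, $\Inst(\AF_i)$ is a $1$-fold embedding, and it remains one when simplified with respect to the persistent facts.

\begin{proposition}\label{pr:np}
Deciding whether $\opt_2(i)=0$ is NP-hard, even for ground Horn programs.
\end{proposition}

\begin{proof}
It is NP-hard to decide whether a hypergraph has a $2$-colouring without a monochromatic edge~\cite{Lov}. Take a shot $\{a_v\}$ for each vertex $v$. For each edge $e$, take a rule with head $p_e$ and body $\{a_v\mid v\in e\}$. This rule is live for $[L,U]$ exactly if its body is contained in $U$. So a $2$-cover without live rules exists exactly if such a colouring does.
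\end{proof}

Finally, we define the family of inputs for which our program will be reusable.

\begin{definition}[Hull]
The \emph{$c$-hull} of $F_1,\dots,F_i$ consists of the inputs $F$ with the following property: for each set $\tau$ of at most $c$ literals true in $F$, there is $j\le i$ such that all of $\tau$ is true in $F_j$.
\end{definition}

The $c$-hull contains the shots, and it is empty for $i=0$. For $i\ge1$, the $1$-hull is $[\PF_i,\AF_i]$.

\section{Overgrounding against all covers}\label{sec:alg}

Fix $c\ge1$, which we call the \emph{level}. We put $G_0=\emptyset$ and $G_i=\alg(P,G_{i-1},F_i)$, using the function in Figure~\ref{fig:alg}. The function maintains the following global sets, all initially empty: the stored shots $\mathcal F$, their union $\AF$, a table $K_0$ of $c$-tuples of literals, a family $C$ of sets of at most $c$ atoms, and a set $M$ of marked items.

With respect to the current value of $\AF$, let
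\[
\Lit=\AF\cup\{\naf a\mid a\in\AF\},\qquad \lit(F)=F\cup\{\naf a\mid a\in\AF\setminus F\}\quad(F\subseteq\AF).
\]
We write $\sub_c(Z)$ for the family of subsets of $Z$ with at most $c$ elements. A set of atoms $Z$ is \emph{compatible} if $\sub_c(Z)\subseteq C$. Subsets of compatible sets are compatible.

\begin{figure}[t]
\small
\begin{algorithmic}[1]
\Require program $P$, current ground program $G$, input facts $F$
\Ensure the next ground program
\Function{CoverInst}{$P,G,F$}
\If{$\mathcal F\ne\emptyset$ and $F\subseteq\AF$ and $\lit(F)^c\subseteq K_0$}\label{l:test}
  \State \Return $G$
\EndIf
\State $\mathcal F=\mathcal F\cup\{F\}$,\quad $\AF=\AF\cup F$,\quad $K_0=\bigcup_{F'\in\mathcal F}\lit(F')^c$
\State $C=C\cup\sub_c(F)$ \Comment{instantiation step}\label{l:shot}
\Repeat
  \State $Q=\{r\in\grnd(P)\mid B^+(r)\text{ is compatible}\}$\label{l:Q}
  \ForAll{$r\in Q$ and $Y\in C$ such that $|Y|<c$ and $B^+(r)\cup Y$ is compatible}
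    \State $C=C\cup\sub_c(H(r)\cup Y)$\label{l:head}
  \EndFor
\Until{$C$ does not change}
\For{$j=1,\dots,c$} \Comment{simplification step}
  \State compute $K_j$ from $K_{j-1}$ by~\eqref{eq:sweep}
\EndFor
\State $M=M\cup\{z\mid(z,\dots,z)\in K_c\}$
\State \Return $\{\,H(r)\leftarrow B(r)\cap M\ \mid\ r\text{ is a rule in }M\,\}$
\EndFunction
\end{algorithmic}
\caption{The maintenance algorithm at level $c$.}\label{fig:alg}
\end{figure}

\paragraph{Outline of the \alg\ function.}
Line~\ref{l:test} tests whether $F$ is in the $c$-hull of the earlier shots. If so, nothing else is done. Otherwise the shot is an \emph{update}. An instantiation step then generates a set $Q$ of candidate rules, and a simplification step marks the rules and literals that must be kept. Marks are never erased.

\paragraph{Instantiation step.}
This step ignores negation. The family $C$ records which small sets of atoms may be derived together. Line~\ref{l:Q} does not enumerate $\grnd(P)$. It matches each positive body from left to right against the atoms occurring in $C$, and abandons a partial match as soon as its atoms are not compatible.

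\paragraph{Simplification step.}
A set $S\subseteq\Lit$ lists the input literals regarded as possible. We map it to the needed items by
\[
\Phi(S)=\Need_Q\bigl(\{a\in\AF\mid\naf a\notin S\},\ S\cap\AF\bigr).
\]
This operator is monotone (Lemma~\ref{lem:bounds} in the appendix). We apply it to the table $K_0$ along each coordinate in turn. For $j=1,\dots,c$, let
\begin{equation}\label{eq:sweep}
K_j=\Bigl\{(\mathbf y,z,\mathbf x)\ \Big|\ \mathbf y\in\Items(Q)^{j-1},\ \mathbf x\in\Lit^{c-j},\ z\in\Phi\bigl(\{l\mid(\mathbf y,l,\mathbf x)\in K_{j-1}\}\bigr)\Bigr\}.
\end{equation}
We call the argument of $\Phi$, which may be empty, the \emph{fibre} at $(\mathbf y,\mathbf x)$. The next lemma is the reason why no split has to be chosen. The $j$-th coordinate can play the role of the $j$-th group of any split.

\begin{lemma}\label{lem:sweep}
Let $\Phi$ be any monotone map from subsets of $\Lit$ to subsets of $\Items(Q)$. Let $K_0=S_1^c\cup\dots\cup S_t^c$ be a union of Cartesian powers of subsets of $\Lit$, define $K_1,\dots,K_c$ by~\eqref{eq:sweep}, and let $D=\{z\mid(z,\dots,z)\in K_c\}$.
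\begin{enumerate}
\item If $S^c\subseteq K_0$, then $\Phi(S)\subseteq D$.
\item If each $S_u$ is contained in one of $Z_1,\dots,Z_c\subseteq\Lit$, then $D\subseteq\Phi(Z_1)\cup\dots\cup\Phi(Z_c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We show $\Phi(S)^j\times S^{c-j}\subseteq K_j$ by induction on $j$. The case $j=0$ is the hypothesis. For $\mathbf y\in\Phi(S)^{j-1}$ and $\mathbf x\in S^{c-j}$, the fibre at $(\mathbf y,\mathbf x)$ contains $S$ by induction. Its image therefore contains $\Phi(S)$. The case $j=c$ gives the claim.

(2) Let a bar denote the complement in $\Items(Q)$ or in $\Lit$, as appropriate. We show by induction that $K_j$ is disjoint from
\[
O_j=\overline{\Phi(Z_1)}\times\dots\times\overline{\Phi(Z_j)}\times\overline{Z_{j+1}}\times\dots\times\overline{Z_c}.
\]
A tuple of $K_0$ has all its entries in a single $Z_h$. In particular its $h$-th entry is in $Z_h$, so the tuple is not in $O_0$. Now let $j\ge1$ and $(\mathbf y,z,\mathbf x)\in O_j$. For $l\notin Z_j$, the tuple $(\mathbf y,l,\mathbf x)$ lies in $O_{j-1}$ and hence not in $K_{j-1}$. So the fibre at $(\mathbf y,\mathbf x)$ is contained in $Z_j$, and its image is contained in $\Phi(Z_j)$. Since $z\notin\Phi(Z_j)$, we get $(\mathbf y,z,\mathbf x)\notin K_j$. Finally, if $z$ belongs to no $\Phi(Z_j)$, then $(z,\dots,z)\in O_c$, so $z\notin D$.
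\end{proof}

\begin{example}
Let $P$ consist of the rule $r:p\leftarrow a,\naf b$, with shots $\{a,b\}$ and $\emptyset$. The instantiation step generates $r$. At level $1$ the rule is kept, since it is live for $[\emptyset,\{a,b\}]$. At level $2$, the fibres of $K_0$ after the second shot are $\{a,b\}$ and $\{\naf a,\naf b\}$, and neither makes $r$ live. So no pair in $K_1$ begins with $r$. The fibre of $K_1$ at $r$ is thus empty, and $r$ is not marked.
\end{example}

To state the running time, we measure the work of instantiating the intervals of a cover separately. A \emph{partial match} for $U$ consists of a rule of $P$, a possibly empty prefix of its positive body, and a substitution for the variables of this prefix that maps it into $\Cl(U)$. Let $W(U)$ be the number of partial matches. A left-to-right nested-loop computation of $\Inst(U)$ visits all of them. The \emph{cost} of a cover $[L_1,U_1],\dots,[L_c,U_c]$ is
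\[
N=1+\|P\|\sum_{j=1}^c\bigl(|U_j|+W(U_j)\bigr).
\]

\begin{theorem}\label{th:main}
Let $P$ be a safe, function-free disjunctive program, and let $G_1,G_2,\dots$ be computed by \alg\ at level $c$ on arbitrary shots $F_1,F_2,\dots$. For each $i\ge1$, with $n=|\AF_i|$, the following hold.
\begin{enumerate}
\item[(i)] \emph{Reuse.} We have $G_{i-1}\sqsubseteq G_i$. For every $F$ in the $c$-hull of $F_1,\dots,F_i$, the program $G_i$ is a founded embedding for $[F,F]$, and $\AS(G_i\cup F)=\AS(P\cup F)$.
\item[(ii)] \emph{Containment.} We have $G_i\sqsubseteq E$ for every $c$-fold embedding $E$ for $F_1,\dots,F_i$. In particular, $|G_i|\le\opt_c(i)$.
\item[(iii)] \emph{Convergence.} At most $\sum_{j=0}^{c}\binom nj$ of the first $i$ shots are updates.
\item[(iv)] \emph{Time.} These updates take total time $N^{O(c)}$, where $N$ is the least cost of a $c$-cover of $F_1,\dots,F_i$ and the constant in the exponent does not depend on $P$. If $i>1$ and $F_i$ is given by the $d$ facts in which it differs from $F_{i-1}$, then its test takes $O(cd\,n^{c-1})$ table look-ups.
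\end{enumerate}
\end{theorem}

Part (i) includes~\eqref{eq:spec}. The proof, in the appendix, combines Lemma~\ref{lem:sweep} with a similar two-sided bound for the instantiation step. At the lowest level we obtain an exact description of the maintained program.

\begin{corollary}\label{co:one}
For $c=1$, $G_i$ is the least founded embedding for $[\PF_i,\AF_i]$. Hence $\AS(G_i\cup R)=\AS(P\cup R)$ for every ground program $R$ over $\HB$ with $\PF_i\subseteq\Facts(R)$ and $\Heads(R)\subseteq\AF_i$.
\end{corollary}

\section{Worst-case evaluation}\label{sec:eval}

We now ask how much is gained by raising the level, and whether the guarantees of Theorem~\ref{th:main} can be improved. By a \emph{method} we mean a deterministic procedure that is given $P$, reads the shots one at a time, and outputs sets of simplified rules $G_1\sqsubseteq G_2\sqsubseteq\cdots$ satisfying~\eqref{eq:spec}. A \emph{change} is a shot $i$ with $G_i\ne G_{i-1}$, where $G_0=\emptyset$. For \alg, every change is an update.

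\paragraph{Size of the maintained program.}
Every $c$-fold embedding is also a $(c+1)$-fold embedding. So at every level, $G_i$ is contained in the overgrounded program of~\cite{CIPPZ19} and in all its simplifications by Proposition~\ref{pr:types} with $L=\PF_i$ and $U=\AF_i$. \textsc{IncrInst} also simplifies new rules with respect to the current shot alone. Its output can therefore be smaller than ours on some streams, and it can be wrong for earlier shots. However, it too instantiates over the accumulated facts, and so it generates all of $\Inst(\AF_i)$ in the first two cases below.

\begin{proposition}\label{pr:sep}
For $k\ge1$, let $P_k$ consist of the rule $p(X_1,\dots,X_k)\leftarrow a(X_1),\dots,a(X_k)$.
\begin{enumerate}
\item For $P_k$ and the shots $\{a(1)\},\dots,\{a(n)\}$, the program $\Inst(\AF_n)$ has $n^k$ rules, whereas level~$2$ returns $n$ rules.
\item For $n=2$, level $2$ runs in time polynomial in $k$, whereas $\Inst(\AF_2)$ has $2^k$ rules.
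\item For all $c,k\ge1$ there is a program with the following property. For every $n\geq1$ there are $c+1$ shots over $n+c+1$ facts on which level $c$ returns $n^k$ rules and level $c+1$ returns none.
\end{enumerate}
\end{proposition}

\paragraph{Convergence and reuse.}
The bound on updates and the family of reusable inputs in Theorem~\ref{th:main} are both forced by the containment guarantee, whatever running time is allowed.

\begin{theorem}[Optimality]\label{th:opt}
Consider any method that always satisfies Theorem~\ref{th:main}(ii) at level $c$.
\begin{enumerate}
\item There is a program, depending only on $c$, such that for every $n\ge1$ the method makes $\sum_{j=0}^c\binom nj$ changes on some stream with $n$ distinct facts.
\item If $i\ge1$ and $F$ is outside the $c$-hull of $F_1,\dots,F_i$, then there is a one-rule program $P$ for which $\AS(G_i\cup F)\ne\AS(P\cup F)$.
\end{enumerate}
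\end{theorem}

\paragraph{Approximate containment.}
The number of changes drops from order $n^c$ to nearly linear if a small fraction of the rules may be added speculatively.

\begin{theorem}\label{th:approx}
Suppose that all shots are subsets of a set $V$ of $n\ge1$ atoms that is known in advance.
\begin{enumerate}
\item For $c\ge1$ and $0<\varepsilon<1$ there is a method, running in exponential time, such that for every $i$:
\begin{itemize}
\item $\AS(G_i\cup F_j)=\AS(P\cup F_j)$ for all $j\le i$;
\item for every $c$-fold embedding $E$ for $F_1,\dots,F_i$, at most $\varepsilon|G_i|$ rules of $G_i$ have no version in $E$, so that $|G_i|\le\opt_c(i)/(1-\varepsilon)$;
\item the first $i$ shots cause $O\bigl(cn\,\varepsilon^{-1}\log(2+|G_i|)\bigr)$ changes.
\end{itemize}
This method selects rules and does not shorten their bodies.
\item For $n\ge c+4$, every method that guarantees $|G_i|\le2\opt_c(i)$ makes at least $\frac c2\lfloor\frac{n-c}4\rfloor$ changes on some program and stream.
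\end{enumerate}
\end{theorem}

There is evidence that this method cannot be made efficient. We use Assumption~2.1 of Daniely and Vardi~\cite{DV}, on the existence of \emph{local pseudorandom generators with polynomial stretch}. It states that for every $\sigma>1$ there are $k$ and $\varphi:\{0,1\}^k\to\{0,1\}$ with the following property. Let $m=\nu^\sigma$, let $e_1,\dots,e_m$ be independent uniform $k$-tuples of distinct elements of $\{1,\dots,\nu\}$, and let $x\in\{0,1\}^\nu$ be uniform. Write $x_e$ for the bits of $x$ at the positions in $e$. Then no probabilistic polynomial-time algorithm, given the tuples, distinguishes $(\varphi(x_{e_1}),\dots,\varphi(x_{e_m}))$ from a uniform string with advantage above $1/3$ as $\nu$ grows.

\begin{proposition}\label{pr:prg}
Under this assumption, for every integer $s\ge1$ there is $c$ such that no polynomial-time method for ground programs guarantees $|G_i|\le\frac54\opt_c(i)$ with $O(n^s\log(2+|G_i|))$ changes. This holds even if the set $V$ of $n$ possible facts is known in advance.
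\end{proposition}

\section{Related work}\label{sec:related}

The closest work is overgrounding~\cite{CIPPZ19} and its tailored form~\cite{IPZ}, from which we take the problem, simplified rules and the order $\sqsubseteq$. Plain overgrounding is correct for all subsets of the accumulated facts but simplifies nothing. Later work deals with the growth of the program by passing only a relevant part of it to the solver~\cite{DLV2}, or by forgetting rules and regenerating them~\cite{Forget}. We know of no earlier bound on the size or the maintenance time of an overgrounded program relative to a split of the shots. A study of relativized hyperequivalence~\cite{TW} was suggested in~\cite{IPZ}, and Corollary~\ref{co:one} is a result of this kind.

For a single input, simplification by the well-founded model is well understood. For normal programs, the least founded embedding for $[F,F]$ is essentially the program remainder of Brass et al.~\cite{BDFZ}. Kaminski and Schaub~\cite{KS} show that every program between the original one and its well-founded simplification has the same stable models. Theorem~\ref{th:equiv} adapts these ideas to disjunction and intervals. The main new step is Lemma~\ref{lem:sweep}, which lifts any monotone simplifier to one that competes with all $c$-covers at once.

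The instantiation step is the $h^m$ reachability analysis of Haslum and Geffner~\cite{HG}, with the shots as initial states. Mutual exclusion has also been used to prune the grounding of planning problems~\cite{Fis}. The $c$-hull is the tightest $c$-CNF description of the shots~\cite{DP}, and maintaining it is an instance of the closure algorithm for intersection-closed classes~\cite{HSW}. Avoiding the NP-hard search for $c$ terms by passing to $c$-CNF is an idea of Pitt and Valiant~\cite{PV}. That idea alone does not give a ground program, since the hull can contain exponentially many inputs.

The method of Theorem~\ref{th:approx} is a weighted vote~\cite{LW}. Related trade-offs between two kinds of error appear in apple tasting~\cite{HLL}, and a related weighting of hypotheses appears in mistake-bounded language generation~\cite{KPR}. Proposition~\ref{pr:prg} adapts the hardness argument for learning DNF formulas in~\cite{DV}.

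\section{Conclusions}

A monotonically growing ground program can stay correct for all past shots while being contained in the outcome of every split of the shots into $c$ groups. For fixed $c$, its total update time is polynomial in the instantiation cost of the best split, however long the stream is. Its worst-case number of updates is the least possible for this guarantee.

The tables have dimension $c$, so only small levels are realistic. On streams that do not profit from splitting, they are pure overhead. An implementation of level $2$ is the natural next step. It also remains to reduce the exponent of the update time, to decide whether the logarithm in Theorem~\ref{th:approx} is needed, and to apply Lemma~\ref{lem:sweep} to simplifiers that handle aggregates.

\appendix
\section{Proofs}

Auxiliary lemmas carry letters. We say that a rule \emph{fires} for $\CT_k$ or $\PT_{k+1}$ if it meets the corresponding condition of Definition~\ref{def:need}.

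\begin{applemma}\label{lem:bounds}
Let $Q\subseteq\grnd(P)$ and $L,U\subseteq\HB$.
\begin{enumerate}
\item If $L\subseteq U$, then $\CT\subseteq\PT$.
\item If $L'\subseteq L$ and $U\subseteq U'$, then $\Need_Q(L,U)\subseteq\Need_Q(L',U')$.
\item If $\Inst(L)\subseteq Q$, then $\Need_Q(L,U)\subseteq\Need(L,U)$.
\item If $L\subseteq U$ and $\Inst(U)\subseteq Q$, then $Q$ and $\grnd(P)$ have the same certain literals and the same live rules.
\end{enumerate}
\end{applemma}

\begin{proof}
(1) Suppose $\CT_j\subseteq\PT_k$. A rule that fires for $\CT_k$ has its negative body disjoint from $\PT_k$, and hence from $\CT_j$. Since $L\subseteq U$, induction along the construction of $\CT_k$ gives $\CT_k\subseteq\PT_{j+1}$. Applying this twice, $\CT_k\subseteq\PT_k$ implies first $\CT_k\subseteq\PT_{k+1}$ and then $\CT_{k+1}\subseteq\PT_{k+1}$. The claim follows from $\CT_0\subseteq\PT_0$.

(2) and (3). In each case, let unprimed sets belong to the left-hand side and primed sets to the right-hand side. We have $\PT_0=\PT'_0$, and we claim that
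\[
\PT_k\subseteq\PT'_k\ \Longrightarrow\ \CT'_k\subseteq\CT_k\ \Longrightarrow\ \PT_{k+1}\subseteq\PT'_{k+1}.
\]
For (2), both implications are immediate from the definition. For (3), the second holds because $Q\subseteq\grnd(P)$. The first holds because $\CT'_k\subseteq\Cl(L)$, so that every rule firing for $\CT'_k$ is in $\Inst(L)\subseteq Q$. In the limit, $\CT'\subseteq\CT$ and $\PT\subseteq\PT'$. Hence a rule that is live on the left is live on the right, and a literal that is not certain on the left is not certain on the right.

(4) For both programs, all sets $\CT_k$ and $\PT_{k+1}$ lie in $\Cl(U)$. So only rules of $\Inst(U)$ fire or are live, and both programs contain these rules.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:equiv}}]
Take the sets of Definition~\ref{def:need} for $\grnd(P)$ and $[L,U]$. By Lemma~\ref{lem:bounds}(1), $\CT_j\subseteq\CT\subseteq\PT\subseteq\PT_k$ for all $j$ and $k$. Let $\Pi=E\cup R$ and $A\subseteq\HB$.

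\emph{(a) If $A\subseteq\PT_k$, then every model of $\Pi^A$ contains $\CT_k$.}
Such a model contains $L\subseteq\Facts(R)$. Let $r$ fire for $\CT_k$. Then $B^+(r)\subseteq\PT$, and $B^-(r)$ is disjoint from $\PT_k\supseteq\CT\cup A$. So $r$ is live and has a version $s\in E$. The reduct contains $H(r)\leftarrow B^+(s)$, where $|H(r)|=1$ and $B^+(s)\subseteq B^+(r)$. The claim follows by induction along the construction of $\CT_k$.

\emph{(b) If $A$ is an answer set of $\Pi$ and $\CT_k\subseteq A$, then $A\subseteq\PT_{k+1}$.}
By minimality, it suffices to show that $A'=A\cap\PT_{k+1}$ is a model of $\Pi^A$. Let $s\in\Pi$ satisfy $B^-(s)\cap A=\emptyset$ and $B^+(s)\subseteq A'$. Then $H(s)$ meets $A$, so it is enough to show $H(s)\subseteq\PT_{k+1}$. For $s\in R$ this follows from $\Heads(R)\subseteq U$. For $s\in E$, the removed positive atoms lie in $\CT\subseteq\PT_{k+1}$. The removed negated atoms lie outside $\PT\supseteq\CT_k$, and the remaining negated atoms lie outside $A\supseteq\CT_k$. Thus $\Hom(s)$ fires for $\PT_{k+1}$, as required.

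Alternating (a) and (b), starting from $A\subseteq\PT_0$, shows that every answer set $A$ of $E\cup R$ satisfies $\CT\subseteq A\subseteq\PT$. Since $\grnd(P)$ is itself a founded embedding, all of this also holds for $\grnd(P)\cup R$.

Now fix $A$ with $\CT\subseteq A\subseteq\PT$, and let $A'\subseteq A$. It remains to show that $A'$ is a model of $(E\cup R)^A$ exactly if it is a model of $(\grnd(P)\cup R)^A$. If $\CT\not\subseteq A'$, it is a model of neither, by (a). So let $\CT\subseteq A'$. For $s\in E$, the removed positive atoms are in $A'$ and the removed negated atoms are outside $A$. Hence $A'$ satisfies $\{s\}^A$ exactly if it satisfies $\{\Hom(s)\}^A$. A rule $r$ with no version in $E$ is not live. Then $B^+(r)\not\subseteq A'$ or $B^-(r)\cap A\ne\emptyset$, so $A'$ satisfies $\{r\}^A$.
\end{proof}

\begin{applemma}\label{lem:inst}
The instantiation step has the following properties.
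\begin{enumerate}
\item When the step ends, $\Inst(Z)\subseteq Q$ for every compatible set $Z$.
\item Let $[L_1,U_1],\dots,[L_c,U_c]$ be a $c$-cover of $F_1,\dots,F_i$. At any time during the first $i$ shots, each compatible set is contained in some $\Cl(U_j)$.
\end{enumerate}
\end{applemma}

\begin{proof}
(1) Let $Z$ be compatible, and let $r\in\grnd(P)$ satisfy $B^+(r)\subseteq Z$. Then $r\in Q$. We show that $Z\cup H(r)$ is compatible. Let $J\in\sub_c(Z\cup H(r))$ and $Y=J\setminus H(r)$. Since $Y\subseteq Z$, we have $Y\in C$. If $Y=J$ we are done. Otherwise $|Y|<c$, and $B^+(r)\cup Y\subseteq Z$ is compatible, so line~\ref{l:head} ensures $J\in C$. By induction $\Cl(Z)$ is compatible, and hence $\Inst(Z)\subseteq Q$.

(2) Consider the invariant that each member of $C$ lies in some $\Cl(U_j)$. It implies the claim. Indeed, if a compatible set $Z$ lay in no $\Cl(U_j)$, we could pick $a_j\in Z\setminus\Cl(U_j)$ for each $j$, and $\{a_1,\dots,a_c\}\in C$ would violate the invariant.

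The invariant holds initially. Line~\ref{l:shot} preserves it, since each shot lies in some $U_j$. At line~\ref{l:head}, the compatible set $B^+(r)\cup Y$ lies in some $\Cl(U_j)$, and then so does $H(r)\cup Y$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
We first examine the test. A member of the $c$-hull of the stored shots is a subset of $\AF$, and each literal $\naf a$ with $a\notin\AF$ is true in all stored shots. So line~\ref{l:test} accepts exactly the $c$-hull of the stored shots. Adding a member of the hull to a list of shots changes neither its hull nor its union. Hence the stored shots always have the same hull and the same union as all shots seen so far.

\emph{(i).} The sets $C$, $Q$ and $M$ only grow, so $G_{i-1}\sqsubseteq G_i$. Consider their values at the end of the last update among the first $i$ shots. All rules in $M$ then belong to $Q$. We claim that, for every interval $[L,U]$,
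\begin{equation}\label{eq:crit}
\Inst(U)\subseteq Q\ \text{ and }\ \Need_Q(L,U)\subseteq M\quad\Longrightarrow\quad G_i\text{ is a founded embedding for }[L,U].
\end{equation}
By Lemma~\ref{lem:bounds}(4), live rules and certain literals may be computed from $Q$. Each live rule is in $M$, and so has a version in $G_i$. A removed literal is a body literal of $Q$ outside $M$. It is therefore outside $\Need_Q(L,U)$, that is, it is certain. This proves~\eqref{eq:crit}.

Let $F$ be in the $c$-hull. Any $c$ or fewer atoms of $F$ lie in a common stored shot, so $F$ is compatible. By Lemma~\ref{lem:inst}(1), $\Inst(F)\subseteq Q$. Moreover $\lit(F)^c\subseteq K_0$, and $\Phi$ is monotone by Lemma~\ref{lem:bounds}(2). So Lemma~\ref{lem:sweep}(1) gives $\Need_Q(F,F)=\Phi(\lit(F))\subseteq M$. Now apply~\eqref{eq:crit} and Theorem~\ref{th:equiv}.

\emph{(ii).} Let $E$ be a founded embedding for all intervals of a $c$-cover of $F_1,\dots,F_i$. Consider any update among these shots, with its values of $\mathcal F$, $\AF$ and $Q$. Replace each interval that contains no stored shot by a copy of one that does, and call the result $[L_1,U_1],\dots,[L_c,U_c]$. Each $L_j$ is a subset of a stored shot. So $L_j\subseteq\AF$, and $\Inst(L_j)\subseteq Q$ by Lemma~\ref{lem:inst}(1). Put
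\[
Z_j=(U_j\cap\AF)\cup\{\naf a\mid a\in\AF\setminus L_j\}.
\]
Then $\lit(F)\subseteq Z_j$ for each stored shot $F\in[L_j,U_j]$. By Lemma~\ref{lem:bounds}(2) and (3),
\[
\Phi(Z_j)=\Need_Q(L_j,U_j\cap\AF)\subseteq\Need_Q(L_j,U_j)\subseteq\Need(L_j,U_j).
\]
By Lemma~\ref{lem:sweep}(2), each item marked in this update lies in some $\Need(L_j,U_j)$.

This holds for all updates up to shot $i$. So each rule in $M$ is live for some interval of the cover, and has a version in $E$. Each literal in $M$ fails to be certain for some interval of the cover, and is removed from no rule of $E$. Therefore $G_i\sqsubseteq E$.

\emph{(iii).} If shot $u\le i$ is an update, there is a set $\tau_u$ of at most $c$ literals that is true in $F_u$ and in no earlier shot. Let $f_u$ be the indicator function of $\tau_u$ on the subsets of $\AF_i$, viewed as points of $\{0,1\}^n$. It is a product of at most $c$ factors of the form $x_a$, $1-x_a$ or $1$. Since $f_u(F_u)=1$ and $f_u(F_v)=0$ for $v<u$, the functions $f_u$ are linearly independent over the reals. They lie in the space of multilinear polynomials of degree at most $c$, which has dimension $\sum_{j=0}^c\binom nj$.

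\emph{(iv).} Fix a $c$-cover of cost $N$, and note that $N>\max(c,n,\|P\|)$. By safety, each rule of $\Inst(U_j)$ comes from a partial match for $U_j$. So the sets $\Cl(U_j)$ together contain at most $N$ atoms, and the programs $\Inst(U_j)$ have total length at most $N$. By Lemma~\ref{lem:inst}(2), we always have $|C|\le(N+1)^c$ and $Q\subseteq\bigcup_j\Inst(U_j)$. By (iii) there are at most $(N+1)^c$ updates, and rebuilding $K_0$ takes time $N^{O(c)}$ in each.

Every round of the repeat loop, except the last one of an update, enlarges $C$. So there are at most $2(N+1)^c$ rounds in all. By Lemma~\ref{lem:inst}(2), each partial match retained in line~\ref{l:Q} is a partial match for some $U_j$. A round thus retains at most $N$ partial matches and tries to extend each by at most $N$ atoms. It then examines at most $N(N+1)^c$ pairs $(r,Y)$. Each compatibility test and each execution of line~\ref{l:head} takes time $N^{O(c)}$.

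The sets $\Lit$ and $\Items(Q)$ have at most $2N$ elements each. So a simplification step evaluates $\Phi$ at most $c(2N)^{c-1}$ times. An evaluation involves only the atoms of $Q$ and $\AF$, and takes time polynomial in $N$. The total is $N^{O(c)}$.

Finally, after shot $i-1$ we have $F_{i-1}\subseteq\AF$ and $\lit(F_{i-1})^c\subseteq K_0$. To test $F_i$, it suffices to look up its added facts in $\AF$ and then the tuples of $\lit(F_i)^c$ that contain a changed literal. There are at most $cd\,n^{c-1}$ such tuples.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:one}}]
For $c=1$ the set $\AF_i$ is compatible, so $\Inst(\AF_i)\subseteq Q$. At the last update, $K_0=\AF_i\cup\{\naf a\mid a\in\AF_i\setminus\PF_i\}$. Hence $\Need_Q(\PF_i,\AF_i)=K_1\subseteq M$. By~\eqref{eq:crit}, $G_i$ is a founded embedding for $[\PF_i,\AF_i]$. It is the least one by Theorem~\ref{th:main}(ii), and Theorem~\ref{th:equiv} gives the last claim.
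\end{proof}

In the lower bounds below, each ground rule has one head atom. This atom occurs in no other head and in no input. So if it belongs to an answer set of $P\cup F$, every set of simplified rules that is correct for $F$ contains a version of the rule. We then say that $F$ \emph{forces} the rule.

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:sep}}]
(1) All $n^k$ instances belong to $\Inst(\AF_n)$. The shots force the $n$ instances that use a single constant. Suppose that an instance $r$ uses constants $x\ne y$. The intervals $[\emptyset,\AF_n\setminus\{a(x)\}]$ and $[\emptyset,\AF_n\setminus\{a(y)\}]$ cover the shots, and $r$ is live for neither. So $\grnd(P_k)\setminus\{r\}$ is a $2$-fold embedding, and Theorem~\ref{th:main}(ii) excludes $r$.

(2) Each interval of the cover $[F_1,F_1],[F_2,F_2]$ has $k+1$ partial matches. The cover thus has cost $O(k^2)$, and Theorem~\ref{th:main}(iv) applies.

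(3) Take the rule $p(X_1,\dots,X_k)\leftarrow b_0,\dots,b_c,a(X_1),\dots,a(X_k)$ over the constants $1,\dots,n$. Let $F=\{b_0,\dots,b_c,a(1),\dots,a(n)\}$, and let the shots be the sets $F\setminus\{b_j\}$. Any $c$ literals true in $F$ omit some $b_j$, so $F$ is in the $c$-hull. It forces all $n^k$ instances. On the other hand, the $c+1$ intervals that consist of one shot each have no live rule. So the empty program is a $(c+1)$-fold embedding.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:opt}}]
(1) Let $P$ be $P_c$ together with a fact $q$, and let $V=\{a(1),\dots,a(n)\}$. Submit each subset of $V$ of size at most $c$ once, in order of nondecreasing size. The first shot forces $q$, so it is a change. For a later shot $F_i$, choose an instance $r$ with $B^+(r)=F_i$. It is forced by $F_i$. No earlier shot contains $F_i$, so the earlier shots are covered by the at most $c$ intervals $[\emptyset,V\setminus\{a\}]$ with $a\in F_i$. The rule $r$ is live for none of them. Hence $G_{i-1}\sqsubseteq\grnd(P)\setminus\{r\}$, and shot $i$ is a change.

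(2) Let $\tau$ be a set of at most $c$ literals that is true in $F$ and in no shot. It is nonempty because $i\ge1$. Let $V$ consist of $\AF_i$ and the atoms of $\tau$, and let $P=\{p\leftarrow\tau\}$ for a fresh atom $p$. Take the interval $[\emptyset,V\setminus\{a\}]$ for each $a\in\tau$, and the interval $[\{a\},V]$ for each $\naf a\in\tau$. These intervals cover the shots, and the rule is live for none of them. So $G_i=\emptyset$, although $F$ forces the rule.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:approx}}]
(1) A \emph{hypothesis} $h$ is a list of $c$ intervals of subsets of $V$. Let $\Live(h)$ be the union of their sets of live rules, and say that $h$ \emph{misses} the rules outside $\Live(h)$. There are $e^\ell$ hypotheses, where $\ell=cn\ln3$. Write $\Live(F)$ for $\Live([F,F])$. By Lemma~\ref{lem:bounds}(2), $\Live(F)\subseteq\Live(h)$ whenever $h$ covers $F$. Let $\delta=\varepsilon/8$.

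\emph{The method.} It keeps a set $G\subseteq\grnd(P)$, initially empty, and a set of surviving hypotheses, initially all of them. On a shot $F$ with $\Live(F)\subseteq G$ it does nothing. On any other shot it first discards the hypotheses that do not cover $F$. Then, if $|G|<\ell/\delta$, it adds $\Live(F)$ to $G$. Otherwise it \emph{saturates} $G$, as described next.

Saturation uses \emph{phases}, which may extend over several shots. The first saturation opens the first phase. Opening a phase sets $g=|G|$ and $\eta=\ell/(\delta g)\le1$, and gives weight $1$ to each survivor. Saturation repeats the following step as long as possible:
\begin{quote}
Choose $r\in\grnd(P)\setminus G$ such that the survivors missing $r$ carry at most a fraction $\delta$ of the total weight. Add $r$ to $G$, and multiply the weights of these survivors by $1+\eta$. If now $|G|=2g$, open a new phase.
\end{quote}
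A survivor always exists, since $[\emptyset,V]$ covers every shot.

\emph{Correctness.} After the discarding, no survivor misses a rule of $\Live(F)$, so saturation adds all such rules. Thus $G_i$ contains $\Live(F_j)$ for all $j\le i$, and Theorem~\ref{th:equiv} applies.

\emph{One phase.} Fix $i$ and a $c$-fold embedding $E$ for $F_1,\dots,F_i$. In its cover, replace the intervals without shots by copies of the others, and intersect all upper ends with $V$. This yields a hypothesis $h$ that survives up to shot $i$. By Lemma~\ref{lem:bounds}(2), every rule of $\Live(h)$ has a version in $E$.

Consider a phase with parameter $g$, up to shot $i$. Let $w$ be the number of rules added in it that $h$ misses, and let $u$ be the number of changes that begin while it is open. The phase has at most $g$ additions, and each multiplies the total weight by at most $1+\eta\delta$. Each of the $u$ changes begins with $G$ saturated and with some rule $r\in\Live(F)\setminus G$. The survivors missing $r$ carry more than a fraction $\delta$ of the weight, and all of them are discarded. Comparing the weight of $h$ with the total weight gives
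\[
(1+\eta)^w\le e^{\ell}(1+\eta\delta)^g(1-\delta)^u\le e^{2\ell-\delta u}.
\]
Since $\ln(1+\eta)\ge\eta/2$, it follows that $u\le2\ell/\delta$ and $w\le4\ell/\eta=4\delta g$.

\emph{Summing up.} The parameter $g$ doubles from one phase to the next and never exceeds $|G_i|$. So its values sum to at most $2|G_i|$, and there are $O(\log(2+|G_i|))$ phases. The hypothesis $h$ misses no rule added before the first phase. Altogether it misses at most $8\delta|G_i|=\varepsilon|G_i|$ rules of $G_i$. At most $\lceil\ell/\delta\rceil+1$ changes begin before the first phase is open, and at most $2\ell/\delta$ begin in each phase. This gives the stated number of changes.

(2) Let $d=\lfloor(n-c)/4\rfloor$, and take the rule $p(J,T,X)\leftarrow a(J),b(T,X)$. The set $V$ consists of the atoms $a(j)$ and $b(t,x)$ with $1\le j\le c$, $1\le t\le d$ and $1\le x\le4$, padded with unused atoms. For each of the $cd$ pairs $(j,t)$ in turn, submit a shot $\{a(j),b(t,x_{jt})\}$. If possible, choose $x_{jt}$ so that the current program has no rule with head $p(j,t,x_{jt})$. The shot is then a change. Otherwise choose $x_{jt}$ arbitrarily and call the pair \emph{full}.

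The $c$ intervals $[\emptyset,\{a(j)\}\cup\{b(t,x_{jt})\mid t\le d\}]$ cover the stream and have $d$ live rules each. So the final program has at most $2cd$ rules. Each full pair accounts for four of them, and hence at most $cd/2$ pairs are full. There are thus at least $cd/2$ changes.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:prg}}]
Take $k$ and $\varphi$ for $\sigma=s+1$, let $c=2^k$, and suppose that the method exists. We build a distinguisher. It receives $e_1,\dots,e_m$ and $y\in\{0,1\}^m$, where $m=\nu^{s+1}$.

Let $V=\{a(j,v)\mid 1\le j\le k,\ 1\le v\le\nu\}$, so that $n=k\nu$. For $e_t=(v_1,\dots,v_k)$ let $A_t=\{a(1,v_1),\dots,a(k,v_k)\}$. The program consists of the rules $r_t:p_t\leftarrow A_t$. For $t=1,\dots,m$, first guess that $y_t=1$ exactly if the current ground program contains a version of $r_t$. Then, if $y_t=1$, submit the shot $A_t$. Accept if at most $m/3$ guesses were wrong. This takes polynomial time.

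If $y$ is uniform, then $y_t$ is independent of everything seen before it. The number of wrong guesses is binomial with parameters $m$ and $1/2$, and the distinguisher accepts with probability $o(1)$.

Suppose instead that $y_t=\varphi(x_{e_t})$ for all $t$, and let $Y=\{t\mid y_t=1\}$. If $Y$ is empty, no guess is wrong. Otherwise, the shots are covered by the at most $c$ intervals
\[
I_\beta=\bigl[\emptyset,\{a(j,v)\mid x_v=\beta_j\}\bigr]\qquad(\beta\in\varphi^{-1}(1)).
\]
The rule $r_t$ is live for $I_\beta$ exactly if $x_{e_t}=\beta$. So $\{r_t\mid t\in Y\}$ is a $c$-fold embedding, and the final program has at most $\frac54|Y|$ rules. It contains a version of each forced rule $r_t$ with $t\in Y$. Hence at most $m/4$ guesses were wrongly $1$. Each guess that was wrongly $0$ caused a change, and there are only $O(n^s\log m)=o(m)$ changes. So the distinguisher always accepts for large $\nu$. Its advantage tends to $1$, contrary to the assumption.
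\end{proof}

\end{document}
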